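# Sharp Conditions for the Global Convergence of Two-Step Trust-Region Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a two-step trust-region algorithm, each classical step is followed by a step $\hat s_k$ that does not increase the objective. Conn, Vicente, and Visweswariah proved that the gradients tend to zero if $\hat s_k$ is of the order of the radius or gives a decrease proportional to $\|\hat s_k\|$. They left open the case of a decrease $c\|\hat s_k\|^2$, which we settle.

Assume a bounded-below objective with Lipschitz gradient and curvature at least $-\mu$, bounded model Hessians, and a fraction of Cauchy decrease. If small radii are enlarged by a factor $\Gamma$ after very successful iterations, the gradients tend to zero whenever $2c(\Gamma-1)>\mu(\Gamma+1)$. For $\mu>0$, no guarantee is possible when this inequality fails. With a $C^2$ objective, bounded iterates, exact Hessians, a fraction of optimal decrease, and $\Gamma>1$, any $c>0$ suffices and every limit point is second-order stationary. For $C^2$ Kurdyka–Łojasiewicz objectives and bounded iterates, first-order convergence needs neither enlargement nor any further condition on the second step.

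**Keywords.** Trust regions, two-step algorithms, magical steps, global convergence, Hardy inequality.

**AMS subject classifications.** 49M37, 65K05, 90C30

## 1 Introduction

Trust-region algorithms for the problem

$$\text{minimize}\quad f(y),\qquad y\in\mathbb R^n, \tag{1}$$

can often improve their trial points cheaply, for instance by reoptimizing a block of variables. Conn, Vicente, and Visweswariah [3] formalized this idea. A trust-region step $\bar s_k$, of length at most $\Delta_k$, is followed by a second step $\hat s_k$ that lowers $f$ by an amount $d_k\ge0$. Such steps are called magical steps in [2], Section 10.4.1, and are related to the spacer steps of line-search methods [8].

The main convergence result of [3], Theorem 3.2, states that $\nabla f(y_k)\to0$ if

$$d_k\ge c_1\|\hat s_k\|\qquad\text{or}\qquad\|\hat s_k\|\le c_2\Delta_k. \tag{2}$$

We know of no later result that weakens (2) for this algorithm. Proximal steps and strongly convex block minimizations, however, naturally give

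$$d_k\ge c\|\hat s_k\|^2. \tag{3}$$

At the end of Section 3 of [3], convergence under (3) is described as desirable but unlikely to be true, and the second step is rescaled to enforce (2).

We show that the answer depends on the factor $\Gamma\ge1$ by which small radii must grow after very successful iterations. The framework of [3] permits growth without requiring it, and so corresponds to $\Gamma=1$. Our results assume, as in [3], bounded model Hessians, a fraction of Cauchy decrease, and objective values bounded below. They also assume a Lipschitz gradient near the iterates, where [3] needs only uniform continuity.

- If the curvature of $f$ along the second steps is at least $-\mu$, where $\mu\ge0$, then (3) implies $\nabla f(y_k)\to0$ provided that
$$2c(\Gamma-1)>\mu(\Gamma+1). \tag{4}$$
The gradients at successful iterations are even square summable (Theorem 3.1).
- Let $f$ be $C^2$, the iterates bounded, and $\Gamma>1$. With exact Hessians and a fraction of optimal decrease, (3) suffices for every $c>0$, and *every* limit point is second-order stationary. Theorem 3.3 of [3] gives one such point. For a Lipschitz Hessian, a cubic decrease above an explicit threshold is enough (Theorem 3.2).
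- Both thresholds are exact, including the case of equality. For $\Gamma=1$, condition (3) is insufficient for every $c$, as was suspected in [3] (Theorem 4.1).
- For any $\Gamma\ge1$, Theorem 3.2 of [3] is one end of a scale of results (Theorem 3.3). At the other end, (2) is deleted altogether. This covers bounded runs on analytic functions and on $C^2$ semialgebraic or convex functions (Corollary 3.1).

Several results for one-step algorithms are related. Radius enlargement is known to make all limit points second-order stationary ([2], Theorem 6.6.8). Rieussec and Bastin [10] base a general theory on the classical lower bound for $\Delta_k$ in terms of the smallest gradient seen so far. In [11] they obtain square-summable gradients for radii proportional to the gradient norm. Yuan [12] gave an example with nonstationary limit points when the acceptance threshold is zero. In these works the whole step lies in the trust region. Our main task is to bound $\Delta_k$ below by the *current* gradient without that restriction.

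Section 2 states the algorithms, and Section 3 proves the convergence results. Section 4 constructs the counterexamples. Section 5 treats convex constraints and slack variables, and Section 6 concludes.

## 2 Two-step trust-region algorithms

Norms are Euclidean, and $B(y,t)$ is the closed ball with center $y$ and radius $t$. Write $f_k=f(y_k)$ and $g_k=\nabla f(y_k)$. Given a symmetric matrix $H_k$, the first step approximately solves

$$\text{minimize}\quad m_k(y_k+s)=f_k+g_k^\top s+\tfrac12s^\top H_ks\qquad\text{subject to}\quad\|s\|\le\Delta_k. \tag{5}$$

The model decrease, the model error, and the decrease due to the second step are

$$\pi_k=f_k-m_k(y_k+\bar s_k),\qquad \xi_k=f(y_k+\bar s_k)-m_k(y_k+\bar s_k),$$
$$d_k=f(y_k+\bar s_k)-f(y_k+\bar s_k+\hat s_k).$$

**Algorithm 2.1 (Two-step trust-region algorithm)**

1. Choose $y_0$, $\Delta_0>0$, $\bar\Delta>0$, $0<\alpha<\eta<1$, and $0<\gamma<1\le\Gamma$. Set $k=0$.
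2. Compute $\bar s_k$ with $\|\bar s_k\|\le\Delta_k$ and $\pi_k>0$.
3. Choose $\hat s_k$, possibly zero, with $d_k\ge0$.
4. Compute
$$\rho_k=\frac{f_k-f(y_k+\bar s_k+\hat s_k)}{\pi_k+d_k}\ \ \text{(greedy)}\qquad\text{or}\qquad\rho_k=\frac{f_k-f(y_k+\bar s_k)}{\pi_k}\ \ \text{(conservative)}.$$
5. If $\rho_k\le\alpha$, set $y_{k+1}=y_k$ and $\Delta_{k+1}=\gamma\Delta_k$. Otherwise the iteration is *successful*: set $y_{k+1}=y_k+\bar s_k+\hat s_k$ and choose $\Delta_{k+1}\ge\Delta_k$. If $\rho_k\ge\eta$, it is *very successful*, and we also require $\Delta_{k+1}\ge\min\{\Gamma\Delta_k,\bar\Delta\}$.
6. Replace $k$ by $k+1$ and return to Step 2.

Both ratios come from [3], and all our results hold for either. We consider infinite runs and denote the set of successful iterations by $\mathcal S$. For $k\in\mathcal S$, the definitions give

$$f_k-f_{k+1}\ge\alpha(\pi_k+d_k), \tag{6}$$
$$d_k\le f_k-f_{k+1}+\xi_k. \tag{7}$$

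Since $1-\rho_k$ equals $\xi_k/(\pi_k+d_k)$ or $\xi_k/\pi_k$, we also have

$$(1-\eta)\pi_k\le\xi_k\qquad\text{if iteration $k$ is not very successful}. \tag{8}$$

If $\mathcal S$ is finite, then $y_k$ is eventually constant and $\Delta_k\to0$. If $\mathcal S$ is infinite, each $y_k$ equals $y_j$ for the first successful index $j\ge k$. Every limit point is then a limit along a subset of $\mathcal S$.

## 3 Global convergence of the two-step algorithms

We use the following assumptions.

**(A1)** The function $f$ is continuously differentiable, $\{f_k\}$ is bounded below, and $\nabla f$ is $L$-Lipschitz on each ball $B(y_k,1)$.

**(A2)** There are $\sigma>0$ and $\beta\in(0,1]$ such that, for all $k$, $\|H_k\|\le\sigma$ and

$$\pi_k\ge\tfrac\beta2\|g_k\|\min\{\Delta_k,\|g_k\|/\sigma\}. \tag{9}$$

Assumption (A1) holds if $f$ is $C^2$ and the iterates are bounded. Inequality (9) is Powell's estimate [9] for a fraction of Cauchy decrease. The first lemma is standard.

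**Lemma 3.1** *Assume (A1) and (A2), and put $\kappa=(L+\sigma)/(\beta(1-\eta))$. If $\Delta_k\le1$, then $\xi_k\le\frac12(L+\sigma)\Delta_k^2$. If, in addition, iteration $k$ is not very successful, then*

$$\|g_k\|\le\kappa\Delta_k. \tag{10}$$

**Proof:** The first bound is Taylor's estimate. If $\|g_k\|\le\sigma\Delta_k$, then (10) holds because $\kappa\ge\sigma$. Otherwise, (8) and (9) give $(1-\eta)\beta\|g_k\|\Delta_k\le(L+\sigma)\Delta_k^2$. □

### 3.1 Controlling the second steps

Let $V$ be a subspace of $\mathbb R^n$, possibly the whole space, and let $p\in\{2,3\}$ and $c,c_2>0$. In place of (2), we ask that every sufficiently large $k\in\mathcal S$ satisfy

$$\|\hat s_k\|\le c_2\Delta_k\qquad\text{or}\qquad\big(\hat s_k\in V\ \text{ and }\ d_k\ge c\|\hat s_k\|^p\big). \tag{11}$$

The alternative may change with $k$. Define

$$\theta_p(\Gamma)=\frac{(\Gamma-1)^p}{\Gamma^p-1},\qquad\theta_p(1)=0.$$

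Thus $\theta_2(\Gamma)=(\Gamma-1)/(\Gamma+1)$ and $\theta_3(\Gamma)=1-3\Gamma/(\Gamma^2+\Gamma+1)$. Both are continuous and increasing on $[1,\infty)$.

A small radius can be traced back to a nearly stationary point, near which little decrease is available. Under (11), the second steps can therefore leave that point only at a limited geometric rate, and we need this rate to be below $\Gamma$. The next lemma makes the comparison by means of a weighted inequality of Hardy type (compare [5], Chapter IX).

**Lemma 3.2** *Let $\Gamma>1$ and $0\le b<c\,\theta_p(\Gamma)$. There is a constant $C$, depending only on $p,b,c,\Gamma$, with the following property. If $D,a_0,\dots,a_{N-1}\ge0$, $R_j=\sum_{i<j}a_i$, and*

$$c\sum_{i<j}a_i^p\le bR_j^p+(\Gamma^{j-N}D)^p,\qquad j=1,\dots,N, \tag{12}$$

*then $R_N\le CD$.*

**Proof:** Choose $\Lambda\in(1,\Gamma)$ with $b<c\,\theta_p(\Lambda)$. Put $a_i=0$ for $i\ge N$. Then (12) also holds for $j>N$, with last term $D^p$. Hölder's inequality gives

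$$R_j^p\le\Big(\frac{\Lambda^j}{\Lambda-1}\Big)^{p-1}\sum_{i<j}\Lambda^{-i(p-1)}a_i^p.$$

Exchanging the order of summation, we find that the finite quantity $X=\sum_{j\ge1}\Lambda^{-pj}R_j^p$ satisfies

$$X\le\frac1{(\Lambda-1)^p}\sum_{i\ge0}\Lambda^{-pi}a_i^p=\frac1{\theta_p(\Lambda)}\sum_{j\ge1}\Lambda^{-pj}\sum_{i<j}a_i^p.$$

Now multiply (12) by $\Lambda^{-pj}$ and sum over $j\ge1$:

$$(c\,\theta_p(\Lambda)-b)X\le\Lambda^{-pN}D^p\left(\frac1{1-(\Lambda/\Gamma)^p}+\frac1{\Lambda^p-1}\right).$$

The result follows from $X\ge\Lambda^{-pN}R_N^p$. □

**Proposition 3.1** *Let $\Gamma>1$, let $\{f_k\}$ be bounded below, and assume (11). Suppose there are $0\le b<c\,\theta_p(\Gamma)$ and $A,\delta_0>0$ such that the following hold for all large $k$ with $\Delta_k\le\delta_0$.*

*(i) $\xi_k\le A\Delta_k^p$.*

*(ii) If iteration $k$ is not very successful, then*
$$f_k-f(y_k+v+e)\le b\|v\|^p+A(\Delta_k+\|e\|)^p$$
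*whenever $v\in V$, $\|v\|\le\delta_0$, $\|e\|\le\delta_0$, and $y_k+v+e$ is an iterate.*

*Then there are $\delta,C>0$ such that every $k$ with $\Delta_k\le\delta$ is preceded by an iteration $l$ that is not very successful and satisfies*

$$\Delta_l\le\Delta_k/\gamma,\qquad\|y_k-y_l\|\le C\Delta_k. \tag{13}$$

**Proof:** Choose $k_0$ so that, from $k_0$ on, (11), (i), and (ii) apply and $f_k-f_{k+1}\le\frac c2(\delta_0/2)^p$. Take $\delta<\min\{\bar\Delta,\Delta_0,\dots,\Delta_{k_0}\}$. We shall reduce $\delta$ further, independently of $k$.

Let $\Delta_k\le\delta$. Then $k>k_0$, and some iteration in $[k_0,k)$ is unsuccessful. Let $l\ge k_0$ be the last iteration before $k$ that is not very successful. We have

$$\gamma\Delta_l\le\Delta_{l+1}\le\dots\le\Delta_k<\bar\Delta.$$

This proves the first part of (13). It also shows that $\Delta_{i+1}\ge\Gamma\Delta_i$ for $l<i<k$, so

$$\Delta_i\le(\Gamma/\gamma)\,\Gamma^{i-k}\Delta_k,\qquad l\le i\le k. \tag{14}$$

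For $l\le i<k$, put $v_i=\hat s_i$ if $i\in\mathcal S$ and $\|\hat s_i\|>c_2\Delta_i$, and put $v_i=0$ otherwise. Then $v_i\in V$ and $y_{i+1}-y_i=v_i+e_i$, where $\|e_i\|\le(1+c_2)\Delta_i$. By (14), there is a constant $C_1=C_1(\gamma,\Gamma,c_2)$ such that, for $l<j\le k$,

$$\Delta_l+\sum_{i=l}^{j-1}\big(\|e_i\|+\Delta_i\big)\le C_1\Gamma^{j-k}\Delta_k. \tag{15}$$

Reduce $\delta$ so that $C_1\delta\le\delta_0$. Writing $a_i=\|v_i\|$, we obtain from (7), (11), and (i) that

$$c\,a_i^p\le f_i-f_{i+1}+A\Delta_i^p. \tag{16}$$

This is trivial when $a_i=0$. After another reduction of $\delta$, it implies $a_i\le\delta_0/2$.

Put $R_j=\sum_{i=l}^{j-1}a_i$. Let $J$ be the first index in $(l,k]$ with $R_J>\delta_0/2$, or $J=k$ if there is none. For $l<j\le J$ we have $R_j\le\delta_0$. Hence (ii) applies at $y_l$ with $v=\sum_{i=l}^{j-1}v_i$ and $e=\sum_{i=l}^{j-1}e_i$. Summing (16) and using (15) and $J\le k$, we get

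$$c\sum_{i=l}^{j-1}a_i^p\le f_l-f_j+A\sum_{i=l}^{j-1}\Delta_i^p\le bR_j^p+2A\big(C_1\Gamma^{j-J}\Delta_k\big)^p.$$

Lemma 3.2 gives $R_J\le C_2\Delta_k$, with $C_2$ independent of $k$ and $\delta$. Reduce $\delta$ so that $C_2\delta\le\delta_0/2$. Then $J=k$, and $\|y_k-y_l\|\le(C_1+C_2)\Delta_k$. □

### 3.2 Quadratic and cubic decrease

Curvature matters only along $V$, and only where the gradient is small. We assume that there are $\mu\ge0$ and $\delta_1>0$ such that, for all large $k$ with $\|g_k\|\le\delta_1$,

$$f(y_k+v)\ge f_k+g_k^\top v-\tfrac\mu2\|v\|^2\qquad\text{for }v\in V,\ \|v\|\le\delta_1. \tag{17}$$

Under (A1), this always holds with $\mu=L$. It holds with $\mu=0$ if $f$ is convex along $V$. Our main result is the following.

**Theorem 3.1** *Consider a sequence generated by Algorithm 2.1. Assume (A1), (A2), (17), and (11) with $p=2$. If $2c(\Gamma-1)>\mu(\Gamma+1)$, then there is $\kappa_0>0$ such that*

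$$\Delta_k\ge\kappa_0\min\{1,\|g_k\|\}\ \text{ for all }k,\qquad\sum_{k\in\mathcal S}\|g_k\|^2<\infty,\qquad\lim_{k\to\infty}\|g_k\|=0. \tag{18}$$

**Proof:** The hypothesis says that $\Gamma>1$ and $\mu/2<c\,\theta_2(\Gamma)$. Fix $b$ strictly between $\mu/2$ and $c\,\theta_2(\Gamma)$, and let $\delta_0=\min\{1/2,\delta_1,\delta_1/\kappa\}$. Lemma 3.1 gives condition (i) of Proposition 3.1.

Let $k$ be large and not very successful, with $\Delta_k\le\delta_0$. By (10), inequality (17) applies. For $v\in V$ and $\|v\|,\|e\|\le\delta_0$, expanding about $y_k+v$ gives

$$f_k-f(y_k+v+e)\le-g_k^\top(v+e)+\tfrac\mu2\|v\|^2+L\|v\|\|e\|+\tfrac L2\|e\|^2. \tag{19}$$

By (10), the right-hand side is at most

$$\tfrac\mu2\|v\|^2+(\kappa\Delta_k+L\|e\|)(\|v\|+\|e\|).$$

Since $b>\mu/2$, Young's inequality gives condition (ii) for a suitable $A$.

Apply Proposition 3.1, reducing $\delta$ so that $\delta\le\gamma$ and $C\delta\le1$. When $\Delta_k\le\delta$, (10) and (13) give

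$$\|g_k\|\le\|g_l\|+L\|y_k-y_l\|\le(\kappa/\gamma+LC)\Delta_k.$$

This proves the first assertion of (18). By (6) and (9), each successful iteration then lowers $f$ by at least a fixed multiple of $\min\{\|g_k\|,\|g_k\|^2\}$. Since $\{f_k\}$ is bounded below, the second assertion follows. The third follows from the second if $\mathcal S$ is infinite, and from the first if $\mathcal S$ is finite. □

**Remark 3.1** By (6), $d_k\to0$ on $\mathcal S$. A decrease $d_k\ge c_1\|\hat s_k\|^q$ with $0<q<2$ therefore implies (3) eventually on $\mathcal S$, for every $c$. Under (A1), (A2), and $\Gamma>1$, Theorem 3.1 thus covers both conditions in (2), as well as every exponent below 2 with any constant.

Suppose now that $f$ is $C^2$. Let $\pi_k^*$ be the optimal model decrease in (5), and assume

$$H_k=\nabla^2f(y_k),\qquad\pi_k\ge\beta\pi_k^*. \tag{20}$$

The radius can then become small only where there is almost no negative curvature. This removes the threshold from (3).

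**Theorem 3.2** *Consider a bounded sequence generated by Algorithm 2.1, where $f$ is $C^2$, $\Gamma>1$, and (20) holds. Assume one of the following.*

*(a) Condition (11) holds with $p=2$ and any $c>0$.*

*(b) The Hessian is $M$-Lipschitz on each ball $B(y_k,1)$, and (11) holds with $p=3$ and $6c\,\theta_3(\Gamma)>M$.*

*Then (18) holds, and $\nabla^2f(y_*)$ is positive semidefinite at every limit point $y_*$.*

**Proof:** Assumptions (A1) and (A2) hold. For $0\le t\le1$, let

$$\omega(t)=\sup\{\|\nabla^2f(y_k+s)-H_k\|:k\ge0,\ \|s\|\le t\}.$$

By compactness, $\omega(t)\to0$ as $t\to0$. For $\|s\|\le1$, the error $|f(y_k+s)-m_k(y_k+s)|$ is at most $\frac12\omega(\|s\|)\|s\|^2$. In case (b) it is at most $\frac M6\|s\|^3$, and $\omega(t)\le Mt$. Condition (i) of Proposition 3.1 follows in both cases.

Let iteration $k$ be not very successful, with $\Delta_k\le1$. By (8) and (20),

$$\pi_k^*\le\kappa_1\omega(\Delta_k)\Delta_k^2,\qquad\kappa_1=\frac1{2\beta(1-\eta)}.$$

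For a unit vector $z$, testing the steps $\pm\Delta_kz$ gives

$$\Delta_k|g_k^\top z|-\tfrac12\Delta_k^2z^\top H_kz\le\pi_k^*.$$

For $t\ge\Delta_k$, multiplying by $(t/\Delta_k)^2$ shows that $f_k-m_k(y_k+tz)\le(t/\Delta_k)^2\pi_k^*$. We conclude that

$$\lambda_{\min}(H_k)\ge-2\kappa_1\omega(\Delta_k), \tag{21}$$
$$f_k-m_k(y_k+s)\le\kappa_1\omega(\Delta_k)(\Delta_k^2+\|s\|^2)\qquad\text{for all }s. \tag{22}$$

Let $\Delta_k,\|v\|,\|e\|\le\delta_0\le1/2$. In case (a), (22) gives

$$f_k-f(y_k+v+e)\le(\kappa_1+\tfrac12)\,\omega(2\delta_0)\,(\Delta_k^2+2\|v\|^2+2\|e\|^2).$$

For small $\delta_0$, this implies (ii) with $b<c\,\theta_2(\Gamma)$. In case (b), it gives

$$f_k-f(y_k+v+e)\le\kappa_1M\Delta_k\big(\Delta_k^2+(\|v\|+\|e\|)^2\big)+\tfrac M6(\|v\|+\|e\|)^3.$$

Apart from $\frac M6\|v\|^3$, each term on the right is at most a constant times $\|v\|^i(\Delta_k+\|e\|)^{3-i}$ with $i\le2$. Young's inequality gives (ii) with any $b\in(M/6,c\,\theta_3(\Gamma))$.

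Proposition 3.1 now applies, and (18) follows as in Theorem 3.1. Combining (13) with (21) at the index $l$, we also obtain

$$\lambda_{\min}(H_k)\ge-2\kappa_1\omega(\Delta_k/\gamma)-\omega(C\Delta_k) \tag{23}$$

whenever $\Delta_k$ is small enough.

Suppose that $\nabla^2f(y_*)$ has a negative eigenvalue at a limit point $y_*$. Choose a subsequence converging to $y_*$, with indices in $\mathcal S$ if $\mathcal S$ is infinite. Along it, $\Delta_k\to0$. This is clear for finite $\mathcal S$, and otherwise follows from

$$f_k-f_{k+1}\ge-\tfrac{\alpha\beta}2\lambda_{\min}(H_k)\Delta_k^2,\qquad k\in\mathcal S. \tag{24}$$

Passing to the limit in (23) gives a contradiction. □

### 3.3 Convergence without enlargement of the radius

When enlargement is not required, a condition on $f$ can replace the condition on the second step. Write $f_*=\lim f_k$ and $r_k=f_k-f_*$. For $\tau\in[0,1]$ and $c_3>0$, consider the requirement

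$$\Delta_k+d_k\ge c_3\Delta_k^\tau\min\{1,\|\hat s_k\|\}\qquad\text{for all large }k\in\mathcal S. \tag{25}$$

For $\tau=0$, it follows from either condition in (2). For $\tau=1/2$, it follows from (3). For $\tau=c_3=1$, every second step satisfies it. Case (a) below is essentially Theorem 3.2 of [3], and the proof starts from the argument given there.

**Theorem 3.3** *Consider a sequence generated by Algorithm 2.1 with $\Gamma\ge1$. Assume (A2), (25), and one of the following.*

*(a) $\tau=0$, $f$ is $C^1$, and on $\{y:f(y)\le f_0\}$ it is bounded below and has a uniformly continuous gradient.*

*(b) $\tau>0$, (A1) holds, and $r_k=o(\|g_k\|^\tau)$.*

*Then $g_k\to0$.*

**Proof:** First, $\liminf\|g_k\|=0$. In case (a), this is Theorem 3.1 of [3], which needs only (A2) and a $C^1$ function bounded below on the level set. In case (b), a positive lower bound on $\|g_k\|$ for large $k$ would bound $\Delta_k$ away from zero, by Lemma 3.1. Then $\mathcal S$ would be infinite, and (6) and (9) would give $f_k\to-\infty$.

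Suppose that $\|g_k\|\ge2\epsilon>0$ infinitely often. There are then arbitrarily large indices $l<l'$ with

$$\|g_l\|\ge2\epsilon,\qquad\|g_j\|\ge\epsilon\ \ (l\le j<l'),\qquad\|g_{l'}\|<\epsilon.$$

In either case, $\|y_{l'}-y_l\|\ge\epsilon'$ for a fixed $\epsilon'\in(0,1]$. For large $l$ and successful $j\in[l,l')$, (6) and (9) force $\Delta_j\le\min\{1,\epsilon/\sigma\}$, because $f_j-f_{j+1}\to0$. Using also (25), we obtain constants $\kappa_2,\kappa_3>0$ with

$$f_j-f_{j+1}\ge\kappa_2(\Delta_j+d_j)\ge\kappa_3\Delta_j^\tau\min\{1,\|y_{j+1}-y_j\|\}.$$

Put $D_l=\min_{l\le j<l'}\Delta_j$. Summation gives

$$r_l\ge\kappa_3\epsilon'D_l^\tau. \tag{26}$$

For $\tau=0$, this contradicts $r_l\to0$.

For $\tau>0$, it shows that $D_l\to0$. Let $j$ attain $D_l$, and let $i$ be the last unsuccessful iteration before $j$. For large $l$ this iteration exists, and $\gamma\Delta_i\le D_l$. Hence $i\to\infty$, and Lemma 3.1 gives $\|g_i\|\le\kappa D_l/\gamma<\epsilon$. It follows that $i<l$, so $r_l\le r_i=o(D_l^\tau)$. This contradicts (26). □

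To apply the case $\tau=1$, suppose that at every stationary point $z$,

$$\max\{0,f(y)-f(z)\}=o(\|\nabla f(y)\|)\qquad\text{as }y\to z. \tag{27}$$

This holds for convex functions, and at stationary points with a nonsingular Hessian. It also follows from the Kurdyka–Łojasiewicz inequality

$$\varphi'(f(y)-f(z))\,\|\nabla f(y)\|\ge1\qquad\text{for $y$ near $z$ with }f(y)>f(z).$$

Here $\varphi$ is continuous, concave, increasing, and $C^1$ away from $0$, with $\varphi(0)=0$, so $t\varphi'(t)\le\varphi(t)\to0$ as $t\downarrow0$. Real analytic functions and $C^1$ functions definable in an o-minimal structure, including semialgebraic ones, satisfy such an inequality ([6], [7]; see also [1]).

**Corollary 3.1** *Let $f$ be $C^2$ and satisfy (27). Consider a bounded sequence generated by Algorithm 2.1 under (A2), with $\Gamma\ge1$ and arbitrary second steps satisfying $d_k\ge0$. Then $g_k\to0$. If, moreover, $\nabla^2f$ is locally Lipschitz and (20) holds, then the Hessian is positive semidefinite at every limit point.*

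**Proof:** A subsequence with $r_k>\epsilon\|g_k\|$ would have a stationary limit point $z$ with $f(z)=f_*$, contrary to (27). Thus Theorem 3.3 applies with $\tau=1$.

For the second assertion, note that (21), (22), and (24) were derived without (11) or $\Gamma>1$. If $\mathcal S$ is finite, (21) gives the result. Otherwise, suppose that the Hessian has a negative eigenvalue at some limit point. By (24), $r_k\ge\epsilon\Delta_k^2$ along a subsequence, for some $\epsilon>0$. In particular, $\Delta_k\to0$ along it. The last unsuccessful iteration $i$ before such a $k$ satisfies $\gamma\Delta_i\le\Delta_k$. Hence $i\to\infty$, $\Delta_i\to0$, and $r_i\ge\epsilon\gamma^2\Delta_i^2$.

By (22) and Taylor's theorem, $f\ge f_i-C\Delta_i^3$ on $B(y_i,\Delta_i)$ for some $C>0$. As in Ekeland's principle [4], let $z_i$ minimize $f(y)+2C\Delta_i^2\|y-y_i\|$ over this ball. On the boundary this function exceeds $f_i$, so $z_i$ is interior. Therefore

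$$\|\nabla f(z_i)\|\le2C\Delta_i^2,\qquad f(z_i)-f_*\ge\epsilon\gamma^2\Delta_i^2-C\Delta_i^3.$$

Any limit point of $\{z_i\}$ is stationary, has value $f_*$, and violates (27). □

## 4 Sharpness of the thresholds

One construction serves for both exponents.

**Theorem 4.1** *Fix any parameters $\alpha,\eta,\gamma,\Gamma,\bar\Delta$ in Algorithm 2.1. Let $p\in\{2,3\}$ and $b,c>0$ satisfy $c\,\theta_p(\Gamma)\le b$. There are a $C^\infty$ function $f:\mathbb R^3\to\mathbb R$ with compact sublevel sets and a run of the algorithm with the following properties.*

1. *Every first step solves (5) globally, with $H_k=0$ if $p=2$ and $H_k=\nabla^2f(y_k)$ if $p=3$.*
2. *For all $k$, $d_k\ge c\|\hat s_k\|^p$, and $f$ decreases strictly along every nonzero second step. If $\Gamma=1$, then (3) holds for all $k$ as well.*
3. *On each ball $B(y_k,1)$, the Hessian satisfies $\nabla^2f\succeq-2bI$ if $p=2$, and is $6b$-Lipschitz if $p=3$.*
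4. *The sequence has a nonstationary limit point.*

**Proof:** *The function.* Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(3/4,5/4)$, and equal to $1$ near $1$. Define

$$h(x)=\epsilon\sum_{i\ge1}2^{-i^2}\chi(2^ix),\qquad f(x,u,w)=h(x)-bu^p+2cw^2.$$

The function $h$ is $C^\infty$. Near $x_i=2^{-i}$ it has the constant value $h_i=\epsilon2^{-i^2}$. Choose $\epsilon>0$ so small that $h<c$, $|h''|\le2b$, and $|h'''|\le6b$. Property 3 then holds.

All iterates will lie within distance $1$ of the box

$$Q=[0,1]\times[0,(3c/b)^{1/p}]\times[0,1],$$

and all radii will be at most $1$. Fix a ball containing the $2$-neighborhood of $Q$, and modify $f$ outside it to make it coercive. Let $L$ bound $\|\nabla^2f\|$ on this ball. Lemma 3.1 applies to each iteration with $\sigma=L$ and $\beta=1$.

We multiply the radius by $\Gamma$ after every successful iteration. Rejected iterations will have $\hat s_k=0$. Accepted iterations will have conservative ratio above $\alpha$, and hence greedy ratio above $\alpha$. The run is thus valid for both versions.

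The run consists of stages. Stage $i$ starts at a point $(x_i,0,w_i)$ with a radius $\Delta$ satisfying

$$0<\Delta<w_i\le1,\qquad\Gamma\Delta\le1,\qquad\kappa\Delta<4cw_i. \tag{28}$$

For $i=1$, take $w_1=1$ and a small $\Delta_0$. Each stage has three phases: a collapse of the radius, an escape along the $u$-axis, and a tour through a region of large gradient. We construct the tour first, since it determines how small the radius must become.

*The tour.* Fix $F\in(h_{i+1},h_i)$ and put $a=((h_i-F)/b)^{1/p}$. Starting at $(x_i,a,0)$, follow the level set $\{f=F\}$ along three arcs.

- Increase $w$ from $0$ to $1$, with $x=x_i$ and $u=((h_i+2cw^2-F)/b)^{1/p}$.
- Move $x$ from $x_i$ to $x_{i+1}$, with $w=1$ and $u=((h(x)+2c-F)/b)^{1/p}$.
- Decrease $u$ to $0$, with $x=x_{i+1}$ and $w=((F-h_{i+1}+bu^p)/(2c))^{1/2}$.

These smooth arcs lie in $Q$. They contain no stationary point, because $u>0$ or $w>0$ on them. Parametrize their union by a smooth map $\zeta:[0,1]\to\mathbb R^3$ that comes to rest at the corners, with $\zeta(1/2)$ on the second arc. For $\nu>0$, let

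$$\zeta_\nu(t)=\zeta(t)-\nu t\,\frac{\nabla f(\zeta(t))}{\|\nabla f(\zeta(t))\|^2}.$$

Uniformly in $t$, we have $\frac d{dt}f(\zeta_\nu(t))=-\nu+O(\nu^2)$. For small $\nu$, this derivative is at most $-\nu/2$, and the curve avoids stationary points and stays within $1/2$ of $\zeta$. The gradient at $\zeta(1)$ points along the positive $w$-axis, so $\zeta_\nu(1)=(x_{i+1},0,w_{i+1})$ with $0<w_{i+1}\le1$ for small $\nu$. Fix such a $\nu$.

Put $z_j=\zeta_\nu(j/N)$, where $N$ is even. Then $f(z_j)-f(z_{j+1})\ge\nu/(2N)$, whereas $\|z_{j+1}-z_j\|=O(1/N)$. Fix $N$ so large that

$$\|z_{j+1}-z_j\|<1,\qquad f(z_j)-f(z_{j+1})>\max\{c,L\}\|z_{j+1}-z_j\|^2,\qquad0\le j<N.$$

By continuity, there is $\delta>0$ with the following property. If $j<N$, $\|y_k-z_j\|\le\delta$, and $\Delta_k\le\delta$, then $\|g_k\|>\kappa\Delta_k$, and the step $\hat s_k=z_{j+1}-y_k-\bar s_k$ satisfies

$$\|\hat s_k\|<1,\qquad d_k>\max\{c,L\}\|\hat s_k\|^2.$$

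Reduce $\delta$ so that (28) holds for stage $i+1$ whenever $0<\Delta\le\delta$.

Such an iteration is very successful by Lemma 3.1. Its second step satisfies both decrease conditions in Property 2. By the mean value theorem, the derivative of $t\mapsto f(y_k+\bar s_k+t\hat s_k)$ on $[0,1]$ is at most $-d_k+L\|\hat s_k\|^2<0$.

It remains to bring the iterate within $\delta$ of $z_0=(x_i,a,0)$ with radius at most $\Gamma^{-N}\delta$. The run can then visit $z_1,\dots,z_N$ and start stage $i+1$.

*The collapse.* By (28), the first step from $(x_i,0,w_i)$ is $(0,0,-\Delta)$, and it is accepted. Let the second step lead to $(x_i,0,t)$, where $t>0$ will be chosen small. With $\bar w=w_i-\Delta$, its decrease is $2c(\bar w^2-t^2)\ge2c(\bar w-t)^2$. Its length is below $1$, so Property 2 holds. The new radius $\Gamma\Delta$ does not depend on $t$.

If $p=2$, the subsequent first steps are $(0,0,-\Delta_k)$, with conservative ratio $1-\Delta_k/(2t)$. They are rejected until $\Delta_k<2(1-\alpha)t$. Choose $t$ different from all the numbers $\gamma^j\Gamma\Delta$. At the first acceptance, $u_0=|t-\Delta_k|$ then lies in $(0,t)$. Let the second step lead to $(x_i,u_0,0)$. The function decreases strictly along it, and

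$$d_k=(2c+b)u_0^2\ge c\|\hat s_k\|^2.$$

If $p=3$, every feasible step $(0,s,-t)$ solves (5). While $b\Delta_k^3/8\ge2ct^2$, take $s=-\Delta_k/2$. The function does not decrease, and the step is rejected. At the first radius violating this inequality, take $s=\Delta_k/2$ and $\hat s_k=0$. The ratio exceeds $1$, and the new iterate is $(x_i,u_0,0)$ with $u_0=\Delta_k/2$. For small $t$, all these steps are feasible, because

$$\Delta_k\ge\gamma(16ct^2/b)^{1/3}\ge2t.$$

In both cases $u_0>0$, and both $u_0$ and the resulting radius tend to zero with $t$.

*The escape.* At $(x_i,u,0)$ with $u>0$ and radius $\Delta$, the step $(0,\Delta,0)$ solves (5) and has ratio at least $1$. As long as $u+\Delta\le a$, let the second step lead to $(x_i,u^+,0)$, where

$$u^+=\min\{\Gamma(u+\Delta),a\}=\lambda(u+\Delta),\qquad1\le\lambda\le\Gamma.$$

Since $c\,\theta_p(\lambda)\le c\,\theta_p(\Gamma)\le b$,

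$$d_k=b(\lambda^p-1)(u+\Delta)^p\ge c(\lambda-1)^p(u+\Delta)^p=c\|\hat s_k\|^p.$$

The function decreases strictly along this step unless the step is zero, as it is when $\Gamma=1$. So Property 2 holds.

This phase ends after a finite number $T$ of iterations, with $a-\Delta<u\le a$. As $t\to0$, the initial values of $u$ and $\Delta$ tend to zero, so $T\to\infty$. Every iteration except possibly the last has $u^+=\Gamma(u+\Delta)$ and $\Delta^+=\Gamma\Delta$, whence

$$u^+/\Delta^+=u/\Delta+1.$$

The final radius, which is the largest of this phase, is therefore at most $\Gamma a/(T-1)$. For small $t$ it is at most $\Gamma^{-N}\delta$, as the tour requires.

This completes the stage. Every stage visits a point $z_{N/2}$ with $w\ge1/2$, where $\|\nabla f\|\ge2c$. Since the iterates are bounded, Property 4 follows. □

**Remark 4.1** Taking $p=2$ and $b=\mu/2$ shows that (4) cannot be weakened for any $\mu>0$. Taking $p=3$ and $b=M/6$ does the same for Theorem 3.2(b). Taking $p=3$ and $\Gamma=1$ shows that, without enlargement, (3) is insufficient for every $c$, even with exact Hessians and exact solutions of (5).

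## 5 Applications

The second steps in [3] act on variables in which the objective is convex, subject to bounds. Proposition 3.1 extends to this setting.

Let $\Omega$ be closed and convex. Require $y_0$, $y_k+\bar s_k$, and $y_k+\bar s_k+\hat s_k$ to lie in $\Omega$, and replace (9) by

$$\pi_k\ge\beta\big(-g_k^\top s-\tfrac\sigma2\|s\|^2\big)\qquad\text{whenever }\|s\|\le\Delta_k,\ y_k+s\in\Omega. \tag{29}$$

If $\|H_k\|\le\sigma$, the feasible step that maximizes the right-hand side satisfies (29). So does any step attaining a fraction $\beta$ of its model decrease.

**Theorem 5.1** *In this setting, assume (A1), $\|H_k\|\le\sigma$, (29), and $\Gamma>1$. Suppose that $v\mapsto f(y_k+v)$ is convex on $V$ for every $k$, and that (11) holds with $p=2$ and any $c>0$. Then every limit point $y_*$ satisfies $\nabla f(y_*)^\top(y-y_*)\ge0$ for all $y\in\Omega$.*

**Proof:** The bound on $\xi_k$ in Lemma 3.1 is unchanged, and gives condition (i) of Proposition 3.1. Let iteration $k$ be not very successful, with $\Delta_k\le1$. By (8) and (29), $-g_k^\top s\le\kappa\Delta_k^2$ for every feasible $s$ with $\|s\|\le\Delta_k$. Since $\Omega$ is convex, scaling gives

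$$-g_k^\top(y-y_k)\le\kappa\Delta_k(\Delta_k+\|y-y_k\|),\qquad y\in\Omega. \tag{30}$$

By convexity along $V$, (19) holds with $\mu=0$ for $\|v\|,\|e\|\le1/2$. All iterates lie in $\Omega$, so (30) and Young's inequality give condition (ii) with any $b>0$. Thus Proposition 3.1 applies.

Suppose that $\nabla f(y_*)^\top(y-y_*)<0$ for some $y\in\Omega$. Choose a subsequence converging to $y_*$, with indices in $\mathcal S$ if $\mathcal S$ is infinite. Use (29) with $s=t(y-y_k)$, where $t=\min\{t_0,\Delta_k/\|y-y_k\|\}$ and $t_0\in(0,1]$ is small and fixed. For large indices in the subsequence, this gives $\pi_k\ge\epsilon\min\{1,\Delta_k\}$ with $\epsilon>0$. Hence $\Delta_k\to0$ along it, by (6) or by the finiteness of $\mathcal S$.

The indices $l$ in (13) then satisfy $\Delta_l\to0$ and $y_l\to y_*$. Passing to the limit in (30) along them gives a contradiction. □

The augmented Lagrangians in [3], Section 5, are convex quadratics in the slack and minimax variables. Let $V$ be the span of these coordinates. Two kinds of second steps then satisfy (11) with $p=2$.

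- Exact minimization over any subset of the slack variables does so by strong convexity.
- Any feasible $\hat s_k\in V$ that does not increase the proximal function $s\mapsto f(y_k+\bar s_k+s)+c\|s\|^2$ from its value at $s=0$ does so by definition. This includes the minimax case, where the quadratic is only semidefinite.

Under the hypotheses of Theorem 5.1, these steps can be taken in full, without the rescaling of [3], Algorithm 3.1. We do not use [3], Proposition 5.1, which asserts (3) for every decreasing slack step. The step from $2$ to a small $\epsilon>0$ for the quadratic $(u-1)^2$ shows that this assertion needs a restriction on overshooting.

## 6 Concluding remarks

Under the assumptions of Theorem 3.1, a quadratic decrease in the second step guarantees convergence when the radius recovers faster than the second steps can move away from a nearly stationary point. For $\mu>0$, inequality (4) is the exact form of this requirement. With radius doubling, it reads $c>3\mu/2$. Any $c>0$ and $\Gamma>1$ suffice if $f$ is convex along the subspace of the second steps, or under the hypotheses of Theorem 3.2(a).

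The thresholds concern Euclidean trust regions and rules that enlarge the previous radius by a fixed factor. We have not determined the corresponding thresholds for rules based on the length of the first step.

## References

[1] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Programming, 137 (2013), pp. 91–129.

[2] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[3] A. R. Conn, L. N. Vicente, and C. Visweswariah, *Two-step algorithms for nonlinear optimization with structured applications*, SIAM J. Optim., 9 (1999), pp. 924–947.

[4] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[5] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, Cambridge University Press, second ed., 1952.

[6] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998), pp. 769–783.

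[7] S. Łojasiewicz, *Une propriété topologique des sous-ensembles analytiques réels*, in Les Équations aux Dérivées Partielles, CNRS, Paris, 1963, pp. 87–89.

[8] D. G. Luenberger, *Linear and Nonlinear Programming*, Addison-Wesley, 1989.

[9] M. J. D. Powell, *Convergence properties of a class of minimization algorithms*, in Nonlinear Programming 2, Academic Press, New York, 1975, pp. 1–27.

[10] J. Rieussec and F. Bastin, *Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity*, arXiv:2606.30202, 2026.

[11] J. Rieussec and F. Bastin, *Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour*, arXiv:2610.26137, 2026.

[12] Y. Yuan, *An example of non-convergence of trust region algorithms*, in Advances in Nonlinear Programming, Kluwer, 1998, pp. 205–215.
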